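\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{Hyperplane Distance Depth:\\ Faster Medians and a Tight Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{hyperplane distance depth (HDD)} of a point with respect to $n$ data points in $\R^d$ is its total distance to the $\binom nd$ hyperplanes that they span. Durocher and Mashghdoust find a minimizer, called an HDD median, in $O(dn^{d^2}\log n)$ time, and classical algorithms for $L_1$ regression reduce this to $O(n^d)$. For every fixed $d\ge2$, we give a deterministic algorithm that always returns an exact HDD median and takes $O(n^{d-1}\log^4n)$ expected time on arbitrary inputs perturbed by polynomially small noise. In the plane this is near-linear. The algorithm takes $O(n^d)$ time in the worst case, and we prove a matching $\Omega(n^d)$ lower bound for algebraic computation trees, even randomized ones. On every input, we also find a $(1+\eps)$-approximate median in $O(n^{d-1}\log n\log^3(1/\eps))$ time.
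\end{abstract}

\section{Introduction}
A depth measure ranks the points of space by how central they are to a data set, and a most central point serves as a multivariate median. Many depth measures are sums over all tuples of data points of a given size. Whether the resulting median is usable on large data sets depends on whether it can be found without visiting every tuple.

In 2024, Durocher and Mashghdoust \cite{DM} proposed hyperplane distance depth, which has one term for every $d$ points of an $n$-point set in $\R^d$. They showed that a median can be found in $O(dn^{d^2}\log n)$ time \cite[Theorem 12]{DM}, and asked for faster algorithms and for lower bounds. As we explain in Section~\ref{sec:related}, older work already gives $O(n^d)$ time, which is the cost of listing the hyperplanes. The remaining question is whether that cost can be avoided.

We show that it cannot be avoided for exact medians in the worst case (Theorem~\ref{thm:lower}), so the complexity of the problem is $\Theta(n^d)$. However, the hard inputs are fragile. After a slight random perturbation of any input, the exact median of the perturbed set can be found faster by a factor of almost $n$ (Theorem~\ref{thm:exact}). The same saving holds on all inputs if a relative error of $n^{-O(1)}$ is allowed (Theorem~\ref{thm:approx}).

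\begin{center}
\begin{tabular}{lll}
\hline
Median & Best earlier bound \cite{Zemel} & This paper\\ \hline
Exact, worst case & $O(n^d)$ & matching $\Omega(n^d)$\\
Exact, perturbed input & $O(n^d)$ & $O(n^{d-1}\log^4 n)$ expected\\
$(1+\eps)$-approximate, worst case & $O(n^d)$ & $O(n^{d-1}\log n\log^3(1/\eps))$\\ \hline
\end{tabular}
\end{center}

Throughout, $d\ge2$ is fixed, hidden constants depend only on $d$, and $0<\eps\le1/2$. We work in the real RAM with $+,-,\times,\div,\sqrt{\ }$ and comparisons.

\section{Related Work}\label{sec:related}
Besides their exact median algorithm, Durocher and Mashghdoust \cite{DM} answer exact depth queries in $O(d\log n)$ time after $O(n^{2d^2+2d})$ preprocessing. They also approximate the location of a planar median in $O(n^2\log n)$ time per bit of precision. Minimizing a sum of distances to explicitly given hyperplanes is an $L_1$ regression problem, which can be solved by prune and search.

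\begin{fact}[$L_1$ Regression \cite{Zemel}]\label{fact:zemel}
A minimizer of the sum of the absolute values of $m$ affine functions on $\R^d$ can be found in $O(m)$ time.
\end{fact}
Taking $m=\binom nd$ gives an HDD median in $O(n^d)$ time, and we claim no novelty for this bound. For $d=2$ it also follows from the algorithm of Aloupis, Langerman, Soss and Toussaint \cite{ALST} for the Fermat--Torricelli problem for lines. The same paper treats the closest relative of HDD.

\begin{definition}[Oja Depth \cite{Oja}]
The \emph{Oja depth} of $q$ is the total volume of the simplices spanned by $q$ and $d$ data points.
\end{definition}
A planar Oja median can be found in $O(n\log^3n)$ time \cite{ALST}. We borrow from that setting the use of angular sorting and partial sums, and from Rousseeuw and Struyf \cite{RS} the reduction of higher dimensions by projection. In HDD, each volume is divided by the volume of the base of its simplex, which prevents the direct use of partial sums. We approximate these divisors by truncated series, as in the fast multipole method \cite{GR}, over the following structure introduced by Varadarajan \cite{Var}.

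\begin{fact}[Semi-Separated Pair Decomposition \cite{ABFGS,ACFS}]\label{fact:sspd}
Given $m$ distinct points in a Euclidean space of fixed dimension, one can compute in $O(m\log m)$ time a list of pairs $\{A,B\}$ of subsets such that $\sum(|A|+|B|)=O(m\log m)$, any two points lie on opposite sides of exactly one pair, and each pair satisfies $\min(\diam A,\diam B)\le\dist(A,B)/5$.
\end{fact}
We optimize the resulting function with a standard tool.

\begin{fact}[Ellipsoid Method {\cite[Theorem 2.4]{Bubeck}}]\label{fact:ellipsoid}
For $0<\eta\le1/2$, an $L$-Lipschitz convex function can be minimized over a $d$-dimensional ball of radius $r$, with additive error $\eta Lr$, using $O(\log(1/\eta))$ evaluations of the function and a subgradient, and $O(1)$ further operations per evaluation.
\end{fact}
Our exact algorithm is analyzed in the smoothed framework of Spielman and Teng \cite{ST}. Raising the precision until a candidate can be certified follows Beier and V\"ocking \cite{BV}. The probabilistic estimate uses decoupling in the manner of Costello, Tao and Vu \cite{CTV}.

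The closest earlier lower bound is due to Shamos and Yuval \cite{SY}, who proved that computing the mean distance between $n$ points in the plane requires $\binom n2$ square roots. Bajaj \cite{Bajaj} used Galois theory to show that the Fermat--Weber point is not in general expressible by radicals. Both arguments rely on the output being algebraically complicated. An HDD median can always be chosen to be rational in the input, so we apply the independence of square roots to the inputs at which the median jumps.

\section{Results}
This section fixes notation and proves the structural properties behind our bounds.

\subsection{Definitions}
Let $P=\{p_1,\dots,p_n\}\subset\R^d$ and $N=\binom nd$. Every input is assumed to be \emph{admissible}: any $d$ of its points are affinely independent, and it does not lie in a hyperplane. For a set $\sigma$ of $d$ indices, let
\[
\ell_\sigma(q)=w_\sigma\cdot q+b_\sigma
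\]
be the determinant with rows $(p_i,1)$, $i\in\sigma$, and $(q,1)$. Its zero set is the hyperplane $h_\sigma$ spanned by these points. Put $Q_\sigma=\|w_\sigma\|^2$. The quantities $w_\sigma,b_\sigma,Q_\sigma$ are given by integer polynomials in the coordinates of $P$.

\begin{definition}[Hyperplane Distance Depth \cite{DM}]
The \emph{HDD} of $q\in\R^d$ is
\[
D_P(q)=\sum_\sigma\dist(q,h_\sigma)=\sum_\sigma\frac{|\ell_\sigma(q)|}{\sqrt{Q_\sigma}}.
\]
A \emph{median} is a minimizer of $D_P$. A \emph{$(1+\eps)$-approximate median} is a point $q$ with $D_P(q)\le(1+\eps)\min D_P$.
\end{definition}

The $h_\sigma$ include the facet hyperplanes of a simplex. Hence they have no common point, and $D_P$ tends to infinity at infinity. Also, $D_P$ is convex, and it is affine on each closed face of the arrangement of the $h_\sigma$. The medians therefore form a bounded convex union of closed faces. This set contains a vertex, and it contains an edge unless it is a single point.

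\begin{definition}[Smooth Input]
For $\phi\ge2$, a random set $P$ is \emph{$\phi$-smooth} if its points are independent, each has a density bounded by $\phi$, and $\mathbb E\|p_i\|\le\phi$ for all $i$.
\end{definition}
Such a set is almost surely admissible. Adding independent Gaussian noise of standard deviation $s\le1$ to arbitrary points of $[0,1]^d$ gives $\phi=O(s^{-d})$. An independent sample from a fixed distribution with bounded density and finite mean has $\phi=O(1)$.

\subsection{Properties}
We first show that the median jumps at certain inputs of very high algebraic degree. For a field $k\subseteq\R$, let $k(P)$ be the field generated over $k$ by the $nd$ coordinates of $P$.

\begin{lemma}\label{lem:squares}
Regard the coordinates of $P$ as indeterminates. No nonempty product of distinct $Q_\sigma$ is the square of a real rational function.
\end{lemma}
\begin{proof}
Such a product would be the square of a polynomial. Choose a factor $Q_\sigma$ and an index $i\in\sigma$, and fix the points other than $p_i$ in general position. For each $\sigma'\ni i$, the polynomial $Q_{\sigma'}$ is a positive constant times the squared distance from $p_i$ to the $(d-2)$-flat $L_{\sigma'}$ spanned by the other points of $\sigma'$. The remaining $Q_{\sigma'}$ are positive constants.

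These flats are distinct, so some $x\in L_\sigma$ lies on none of the others. Take orthonormal vectors $e,e'$ perpendicular to $L_\sigma$, and substitute $p_i=x+te+\eta e'$. Then $Q_\sigma$ is a positive multiple of $t^2+\eta^2$, while every other factor is nonzero at $(t,\eta)=(0,0)$. For a small fixed $\eta>0$, the product is thus a polynomial in $t$ with a simple root at $\eta\sqrt{-1}$. It is not a square.
\end{proof}

We use two standard facts of Kummer theory \cite[Chapter VI, \S8]{Lang}. For a field $K\subseteq\R$, view the group $K^\times/K^{\times2}$ of \emph{square classes} as a vector space over $\mathbb F_2$. Square roots of elements of distinct classes are linearly independent over $K$. Square roots of elements whose classes span a subspace of dimension $e$ generate an extension of degree $2^e$.

\begin{theorem}\label{thm:tie}
Let $n$ be sufficiently large in terms of $d$, and let $k\subseteq\R$ be a field. Suppose that $P$ has more than one median and that $k(P)$ has transcendence degree at least $nd-1$ over $k$. Then the transcendence degree is exactly $nd-1$, and every nonzero polynomial over $k$ that vanishes at $P$ has degree at least $2^{N/3}$.
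\end{theorem}
\begin{proof}
Choose $nd-1$ algebraically independent coordinates, and let $K_0$ be the field they generate over $k$. Let $\xi$ be the remaining coordinate, belonging to $p_j$, and put $K=k(P)=K_0(\xi)$.

The function $D_P$ is constant along some edge of the arrangement. This edge has a direction vector $u\in K^d\setminus\{0\}$. Differentiating along it gives
\begin{equation}\label{eq:tie}
\sum_\sigma\pm\frac{u\cdot w_\sigma}{Q_\sigma}\sqrt{Q_\sigma}=0
\end{equation}
for suitable signs. Call $\sigma$ \emph{active} if $u\cdot w_\sigma\ne0$.

The normals of $d$ pairwise disjoint sets avoiding $j$ are linearly independent, since their determinant is a nonzero integer polynomial in algebraically independent numbers. So a maximal disjoint family of inactive sets avoiding $j$ has at most $d-1$ members. Every inactive set contains $j$ or meets one of these members. Hence at most $d^2n^{d-1}$ sets are inactive.

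By \eqref{eq:tie} and linear independence, each active $Q_\sigma$ shares its square class in $K$ with another active one. Thus all the $Q_\sigma$ together occupy at most $N/2+d^2n^{d-1}$ classes of $K$. On the other hand, by Lemma~\ref{lem:squares}, the $Q_\sigma$ with $j\notin\sigma$ span a subspace of $K_0^\times/K_0^{\times2}$ of dimension at least $N-n^{d-1}$. The natural map from this subspace to $K^\times/K^{\times2}$ therefore has a kernel of dimension
\[
e\ge N/2-(d^2+1)n^{d-1}\ge N/3.
\]
The elements of the kernel have square roots in $K$, so $K$ contains an extension of $K_0$ of degree $2^e$.

A purely transcendental extension contains no proper algebraic extension. Hence $\xi$ is algebraic over $K_0$, of degree at least $2^{N/3}$. Finally, a nonzero polynomial over $k$ remains a nonzero polynomial in the last variable when the $nd-1$ independent coordinates are substituted into it. If it vanishes at $\xi$, its degree is at least $2^{N/3}$.
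\end{proof}

\begin{theorem}\label{thm:jump}
Let $n$ be as in Theorem~\ref{thm:tie}, and let $k\subseteq\R$ be a countable field. There are an admissible set $P^*$ and two distinct points $z,z'$ such that:
\begin{enumerate}
\item[(a)] each of $z,z'$ is the limit of the unique medians of a sequence of admissible sets converging to $P^*$;
\item[(b)] no nonzero polynomial over $k$ of degree less than $2^{N/3}$ vanishes at $P^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $P$ with coordinates algebraically independent over $k$. No two of its hyperplanes are parallel, and its median is unique by Theorem~\ref{thm:tie}. Choose $\sigma_0$ such that $h_{\sigma_0}$ misses this median. We will flatten $P$ until its median is forced onto that hyperplane.

The vectors $v=\sum_{i\in\sigma_0}\lambda_ip_i$, with rational $\lambda_i$ summing to zero, are dense among the vectors parallel to $h_{\sigma_0}$. Choose one with $v\cdot w_\sigma\neq0$ for all $\sigma\ne\sigma_0$. For $t\in(0,1]$, define
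\[
A_tq=q-(1-t)\frac{q\cdot v}{v\cdot v}\,v,\qquad P_t=A_tP.
\]
Since $\sum\lambda_iA_tp_i=tv$, we can recover $v$, and then $P$, rationally from $P_t$ and $t$. So $k(P_t,t)=k(P,t)$. It follows that $k(P_t)$ always has transcendence degree at least $nd-1$, and has transcendence degree $nd$ when $t$ is transcendental over $k(P)$. By Theorem~\ref{thm:tie}, the set $U$ of those $t$ for which $P_t$ has a unique median is dense in $(0,1]$.

For $t\in U$, write the median as $A_ty(t)$. Then $y(t)$ is a vertex of the arrangement of $P$, and it minimizes
\begin{equation}\label{eq:flatten}
D_{P_t}(A_tq)=\dist(q,h_{\sigma_0})+\sum_{\sigma\ne\sigma_0}\frac{|\ell_\sigma(q)|}{\|A_t^{-1}w_\sigma\|},
\end{equation}
where $h_\sigma,\ell_\sigma,w_\sigma$ refer to $P$. As $t\to0$, all the denominators tend to infinity. For small $t$, the last sum has Lipschitz constant below $1$, so projecting a point $q\notin h_{\sigma_0}$ onto $h_{\sigma_0}$ decreases \eqref{eq:flatten}. Thus $y(t)\in h_{\sigma_0}$ for small $t\in U$, whereas $y(1)\notin h_{\sigma_0}$.

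Partition $U$ according to the value of $y(t)$. There are finitely many parts, and at least two. Their closures cover the connected set $(0,1]$, so two closures share a point $t^*$. Let $P^*=P_{t^*}$, and let $z,z'$ be the images under $A_{t^*}$ of the two corresponding vertices. This gives (a). By continuity of \eqref{eq:flatten}, both $z$ and $z'$ are medians of $P^*$, so Theorem~\ref{thm:tie} gives (b).
\end{proof}

In contrast, a smooth input is unlikely to come close to such a tie.

\begin{theorem}\label{thm:sharp}
There is a constant $C=C(d)$ with the following property. Let $P$ be $\phi$-smooth, $R=n^2\phi$ and $\gamma=R^{-C}$. With probability $1-O(1/n)$:
\begin{enumerate}
\item[(a)] $\|p_i\|\le R$ for all $i$;
\item[(b)] every ball of radius $\gamma$ meets at most $d^2n^{d-1}$ of the hyperplanes $h_\sigma$;
\item[(c)] there is a median $z$ with $D_P(q)\ge D_P(z)+\gamma\|q-z\|$ for all $q$.
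\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $n\ge d^2+d$. By Markov's inequality, (a) fails with probability at most $1/n$. Condition on (a). The points remain independent, with densities at most $2\phi\le R$.

For a fixed nonzero polynomial $f$ in $m$ variables, the set $\{x\in[-R,R]^m:|f(x)|\le s\}$ has volume $O(R^ms^c)$, where $c>0$ and the hidden constant depend only on $f$. To see this, induct on $m$, and let $e\ge1$ be the degree of $f$ in some variable that occurs in it. The region where the leading coefficient has absolute value at most $\sqrt s$ is bounded by induction. Elsewhere, the variable must lie within $s^{1/(2e)}$ of one of $e$ complex roots. Consequently, for a fixed nonzero polynomial in $O(1)$ of our points or independent copies of them,
\begin{equation}\label{eq:small}
\Pr[\,|f|\le s\,]\le R^{O(1)}s^c.
\end{equation}

\emph{Part (b).} For pairwise disjoint sets $\sigma_0,\dots,\sigma_d$, let $f$ be the determinant with rows $(w_{\sigma_i},b_{\sigma_i})$. It is a nonzero polynomial, since these hyperplanes can be chosen to bound a simplex. For any $q$, a column operation replaces the last column by the values $\ell_{\sigma_i}(q)$. So if one ball of radius $\gamma$ meets all $d+1$ hyperplanes, then $|f|\le R^{O(1)}\gamma$. By \eqref{eq:small} and a union bound, for large $C$ this happens for some such tuple with probability at most $1/n$. Otherwise, among the sets $\sigma$ whose hyperplanes meet a given ball, a maximal disjoint family covers at most $d^2$ indices. Each of these sets contains one of those indices, which proves (b).

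\emph{Part (c).} Fix $\sigma_1,\dots,\sigma_d$, not necessarily disjoint, and condition on their points. Suppose that their normals are linearly independent. Let $z$ be the common point of their hyperplanes, and let $u$ be a unit vector along the line $h_{\sigma_1}\cap\dots\cap h_{\sigma_{d-1}}$. We bound the probability that the one-sided derivative $D'_P(z;u)$ has absolute value at most $\gamma$. Rotate coordinates so that $u$ is the last unit vector, which we call vertical. The bounds on norms and densities are unchanged.

Choose $d$ further data points $x_1,\dots,x_d$, and condition on all the rest. The derivative becomes a function $\psi(x_1,\dots,x_d)$ with one term per hyperplane. Exactly one term involves all of the $x_i$. It equals $\pm u\cdot w/\|w\|$, where $w$ is the normal of the hyperplane they span.

Take independent copies $x_i^0,x_i^1$ of each $x_i$. For $\omega\in\{0,1\}^d$, put $x^\omega=(x_1^{\omega_1},\dots,x_d^{\omega_d})$, let $w_\omega$ be the corresponding normal, and let $t_\omega=u\cdot w_\omega/\|w_\omega\|$. Applying Cauchy--Schwarz once for each $i$ gives
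\begin{equation}\label{eq:box}
\Pr[\,|\psi|\le\gamma\,]^{2^d}\le\Pr[\,|\psi(x^\omega)|\le\gamma\text{ for all }\omega\,].
\end{equation}
In the alternating sum $\sum_\omega(-1)^{\omega_1+\dots+\omega_d}\psi(x^\omega)$, every term that omits some $x_i$ cancels. So the event on the right implies $|\sum_\omega s_\omega t_\omega|\le2^d\gamma$ for at least one of the $M=2^{2^d}$ sign vectors $s$. Consider
\[
G=\prod_\omega\|w_\omega\|^{2M}\cdot\prod_s\Big(\sum_\omega s_\omega t_\omega\Big).
\]
The second product has degree $M$ and is even in each $t_\omega$. Hence $G$ is a polynomial in the coordinates of the $2d$ points, and this polynomial depends only on $d$. Since $|t_\omega|\le1$, the event implies $|G|\le R^{O(1)}\gamma$.

We check that $G$ is not identically zero. Inside a horizontal hyperplane, place $x_1^0,\dots,x_d^0$ on a $(d-2)$-flat with any $d-1$ of them affinely independent. (For $d=2$ the two points coincide.) Place the $x_i^1$ generically in the same hyperplane. Now raise $x_1^0$ by $\delta>0$. The tuple with $\omega=0$ spans a vertical hyperplane, so $t_0=0$. For the other $2^d-1$ tuples, $|t_\omega|\to1$ as $\delta\to0$. Every signed sum thus tends to an odd integer, and $G\ne0$ for small $\delta$.

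By \eqref{eq:small} and \eqref{eq:box}, $\Pr[\,|D_P'(z;u)|\le\gamma\,]\le R^{O(1)}\gamma^{c'}$ for a constant $c'>0$. There are at most $2n^{d^2}$ choices of $\sigma_1,\dots,\sigma_d$ and $u$. For large $C$, with probability at least $1-1/n$, we therefore have $|D'_P(z;u)|>\gamma$ for every vertex $z$ and every unit direction $u$ of an edge leaving $z$.

Let $z$ be a vertex that is a median. Its edge derivatives are nonnegative, so they exceed $\gamma$. The hyperplanes through $z$ divide space into pointed cones, each generated by edge directions, and $D_P'(z;\cdot)$ is linear on each cone. Writing $q-z=\sum\lambda_iu_i$ with $\lambda_i\ge0$ in one cone, convexity gives
\[
D_P(q)-D_P(z)\ge\sum\lambda_iD_P'(z;u_i)\ge\gamma\sum\lambda_i\ge\gamma\|q-z\|.\qedhere
\]
\end{proof}

\section{Algorithms}
We give algorithms for (a) approximate depth queries, (b) approximate medians and (c) exact medians, each building on the one before. We then show that the last is optimal in the worst case.

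\subsection{Approximate HDD Queries}\label{sec:query}
Identify $q\in\R^d$ with $(q,1)\in\R^{d+1}$, and extend affine maps on $\R^d$ to linear maps on $\R^{d+1}$. We replace $D_P$ by a nearby convex function that can be evaluated exactly and quickly.

\begin{lemma}\label{lem:oracle}
In $O(n^{d-1}\log n\log^3(1/\eps))$ time, one can build a structure that implicitly fixes numbers $\theta_\sigma\in[1-\eps,1+\eps]$ and, given $x\in\R^{d+1}$, returns the value and the linear form
\[
F(x)=\sum_\sigma\theta_\sigma\frac{|\ell_\sigma(x)|}{\|w_\sigma\|},\qquad
g_x=\sum_\sigma\theta_\sigma\sgn(\ell_\sigma(x))\frac{\ell_\sigma}{\|w_\sigma\|}
\]
in $O(n^{d-1}\log n\log^2(1/\eps))$ time. Here $\sgn0=0$.
\end{lemma}
\begin{proof}
\emph{Reduction to pairs.} Group the sets $\sigma=\tau\cup\{a,b\}$ by the set $\tau$ of their $d-2$ smallest indices. There are $O(n^{d-2})$ groups. Fix one, and let $a,b$ range over the indices larger than those of $\tau$.

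If $d=2$, put $\pi(q)=(q,1)$, $v_a=\pi(p_a)$ and $\rho(a,b)=\|p_a-p_b\|$. If $d\ge3$, let $\pi:\R^d\to\R^3$ be the orthogonal projection along the $(d-3)$-flat spanned by $\tau$, with that flat sent to the origin. Put $v_a=\pi(p_a)/\|\pi(p_a)\|$ and $\rho(a,b)=\|v_a\times v_b\|$. In both cases, admissibility gives $\rho(a,b)>0$ for $a\ne b$, and
\begin{equation}\label{eq:pair}
\frac{\ell_\sigma(x)}{\|w_\sigma\|}=\pm\frac{\det(v_a,v_b,\pi(x))}{\rho(a,b)}
\end{equation}
with a sign independent of $x$. We need two properties of $\rho$.
\begin{enumerate}
\item It is a Euclidean metric in constant dimension. For $d\ge3$, this follows from $\|v_av_a^T-v_bv_b^T\|^2=2\|v_a\times v_b\|^2$, with the matrices viewed as points of $\R^9$.
\item There are quadratic forms $E,E_b$ on $\R^3$ with $E(v_a)=1$ and $E_b(v_a)=\rho(a,b)^2$ for all $a$. For $d\ge3$, take $\|v\|^2$ and $\|v\times v_b\|^2$. For $d=2$, write $v=(y,s)$ and take $s^2$ and $\|y-sp_b\|^2$.
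\end{enumerate}

\emph{Preprocessing.} Apply Fact~\ref{fact:sspd} to $\rho$. In each pair, pick a point on each side and compute its largest distance to a point on that side. Let $A$ be the side with the smaller value, and let $a_0$ be its chosen point. For $b\in B$, put $\rho_b=\rho(a_0,b)$. For every $a\in A$ we have $\rho(a,b)/\rho_b\in[4/5,6/5]$, so $t=1-\rho(a,b)^2/\rho_b^2$ satisfies $|t|\le1/2$. The binomial series gives
\[
\frac1{\rho(a,b)}=\frac{(1-t)^{-1/2}}{\rho_b}=\frac1{\rho_b}\sum_{i\ge0}c_it^i,\qquad 0<c_i\le1.
\]
Truncating after $i=L=\lceil\log_2(2/\eps)\rceil$ causes relative error at most $2^{1-L}\le\eps$. The truncated sum equals $W_b(v_a)$, where
\[
W_b=\frac1{\rho_b}\sum_{i=0}^Lc_i\,(E-E_b/\rho_b^2)^iE^{L-i}.
\]
This homogeneous polynomial of degree $2L$ in three variables has $O(L^2)$ coefficients, which Horner's rule computes in $O(L^3)$ time. We store it for each pair $(A,B)$ and each $b\in B$, in $O(L^3n\log n)$ time per group. This defines $\theta_\sigma=W_b(v_a)\rho(a,b)$.

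\emph{Evaluation.} Let $X=\pi(x)$. If $X=0$, the group contributes nothing. Otherwise, by \eqref{eq:pair}, it contributes the form $y\mapsto V\cdot\pi(y)$ to $g_x$, where
\[
V=\sum_{(A,B)}\ \sum_{b\in B}\Big(\sum_{a\in A}\sgn\det(v_a,v_b,X)\;W_b(v_a)\,v_a\Big)\times v_b.
\]
Project the vectors onto $X^\perp$. Discard those with zero projection, since all their signs vanish, and sort the rest by angle. One pass through this order sorts all the sets $A$ and $B$, in $O(n\log n)$ total time.

For each $b\in B$, the indices $a\in A$ of positive sign form a circular interval, as do those of negative sign. A rotating scan finds all these intervals in $O(|A|+|B|)$ time. For every monomial $\mu$ of degree $2L$, compute the prefix sums of the vectors $\mu(v_a)v_a$ along $A$. Each inner sum then takes $O(L^2)$ time, so the group takes $O(L^2n\log n)$ time. Finally, $F(x)=g_x(x)$.
\end{proof}

The function $F$ lies between $(1-\eps)D_P$ and $(1+\eps)D_P$ on $\R^d$. It is a norm on $\R^{d+1}$, because the facets of a simplex give $d+1$ independent forms $\ell_\sigma$. Since $|g_x|\le F$ everywhere, $g_x$ is a subgradient of $F$ at $x$.

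To make our bounds independent of the shape of $P$, we change coordinates by a greedy procedure of the kind used by Betke and Henk \cite{BH}. For $i=1,\dots,d+1$, choose $x_i\ne0$ with $g_{x_j}(x_i)=0$ for all $j<i$, and scale it so that $F(x_i)=1$. This takes $d+1$ evaluations. For $x=\sum c_ix_i$, we have
\[
g_{x_j}(x)=c_j+\sum_{i<j}c_ig_{x_j}(x_i),\qquad\text{and so}\qquad |c_j|\le F(x)+\sum_{i<j}|c_i|.
\]
By induction, $|c_j|\le2^{j-1}F(x)$. In particular, the $x_i$ form a basis. Also $F(x)\le\sum|c_i|$. Writing $F$ in the coordinates $c$, we obtain
\begin{equation}\label{eq:round}
\Lambda^{-1}\|c\|\le F(c)\le\Lambda\|c\|,\qquad\Lambda=2^{d+1}.
\end{equation}

Thus $F$ is $\Lambda$-Lipschitz, and it is at least $1/\Lambda$ on the boundary of $[-1,1]^{d+1}$. Tabulate it on a grid of spacing $\Theta(\eps)$ on that boundary, and keep only the table and the basis. To answer a query, convert it to the coordinates $c$, scale it onto the boundary, find a nearest grid point by binary search, and scale the stored value back. The relative error is $O(\eps)$. Dividing $\eps$ by a constant yields our result on queries.

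\begin{theorem}\label{thm:query}
In $O(\eps^{-d}n^{d-1}\log n\log^2(1/\eps))$ time, one can build a structure of size $O(\eps^{-d})$ that returns $D_P(q)$ with relative error at most $\eps$, for any $q\in\R^d$, in $O(\log(1/\eps))$ time.
\end{theorem}

\subsection{Finding an Approximate HDD Median in \boldmath$\R^d$}
Here we use Lemma~\ref{lem:oracle} and \eqref{eq:round} without building the table. In the coordinates $c$, the points $(q,1)$ form an affine hyperplane $\Pi$ that misses the origin. Let $c^0$ be its point of smallest Euclidean norm, and let $r=\|c^0\|$. By \eqref{eq:round},
\[
r/\Lambda\le\min_\Pi F\le\Lambda r.
\]
Every minimizer on $\Pi$ has norm at most $\Lambda^2r$, and hence lies within distance $\Lambda^2r$ of $c^0$.

Apply Fact~\ref{fact:ellipsoid} to this ball in $\Pi$, with $\eta=\eps/\Lambda^4$. After $O(\log(1/\eps))$ evaluations, the additive error is at most $\eps r/\Lambda\le\eps\min_\Pi F$. The resulting point $q$ satisfies
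\[
D_P(q)\le\frac{(1+\eps)^2}{1-\eps}\min D_P.
\]
After dividing $\eps$ by a constant, we have the following.

\begin{theorem}\label{thm:approx}
A $(1+\eps)$-approximate HDD median of $n$ points in $\R^d$ can be found deterministically in $O(n^{d-1}\log n\log^3(1/\eps))$ time.
\end{theorem}

\subsection{Finding an Exact HDD Median}
To pass from an approximate median to an exact one, we treat the hyperplanes near it individually.

\begin{lemma}\label{lem:list}
Let $\Gamma$ be a closed cube that meets $h_\sigma$ for $\kappa$ sets $\sigma$. The sets $\sigma$ for which $h_\sigma$ meets the interior of $\Gamma$ can be listed in $O(n^{d-1}\log n+\kappa)$ time.
\end{lemma}
\begin{proof}
A hyperplane meets the interior exactly when it strictly separates two corners. We treat the $O(1)$ pairs of corners in turn, and output $\sigma$ only for the first pair it separates. Fix two corners and a group $\tau$ as in Lemma~\ref{lem:oracle}, and let $X,Y$ be the images of the corners under $\pi$. We must report the pairs $a,b$ with
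\[
\det(v_a,v_b,X)\det(v_a,v_b,Y)<0.
\]
If $X,Y$ are linearly dependent, there are none unless the segment $XY$ contains $0$. In that case every hyperplane of the group meets $\Gamma$, so we can afford to test them all.

Otherwise, extend $X,Y$ to a basis and write $v_a=\alpha_aX+\beta_aY+\zeta_aZ$. The condition becomes
\[
(\alpha_a\zeta_b-\alpha_b\zeta_a)(\beta_a\zeta_b-\beta_b\zeta_a)>0.
\]
If $\zeta_a=0$, it says that $\alpha_a\beta_a>0$ and $\zeta_b\ne0$, and these pairs can be listed directly. If $\zeta_a\zeta_b\ne0$, it says that one of the points $(\alpha_a,\beta_a)/\zeta_a$ and $(\alpha_b,\beta_b)/\zeta_b$ exceeds the other in both coordinates. A sweep with a balanced search tree lists these pairs in $O(n\log n)$ time plus constant time per pair. Summing over the groups gives the bound.
\end{proof}

An \emph{attempt} with precision $\eps$ consists of the following steps, where $e_1,\dots,e_d$ is the standard basis.
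\begin{enumerate}
\item Find a $(1+\eps)$-approximate median $q_0$, and let $\Gamma=q_0+[-\sqrt\eps,\sqrt\eps]^d$.
\item List the family $S$ of sets $\sigma$ whose hyperplanes meet the interior of $\Gamma$. Give up if this exceeds the time bound of Lemma~\ref{lem:list} for $\kappa=d^2n^{d-1}$.
\item Compute the first $d$ coefficients of $g_{(q_0,1)}$ by Lemma~\ref{lem:oracle}. Subtract $\sum_{\sigma\in S}\sgn(\ell_\sigma(q_0))w_\sigma/\|w_\sigma\|$, and call the resulting vector $\tilde g$.
\item For each of the $2d$ vectors $c=\tilde g\pm d\eps Ne_j$, use Fact~\ref{fact:zemel} to find a minimizer over $\R^d$ of
\[
\Psi_c(q)=\sum_{\sigma\in S}\dist(q,h_\sigma)+\big|\,c\cdot(q-q_0)+\|c\|_1\sqrt\eps\,\big|.
\]
If all $2d$ answers are the same point and it lies in the interior of $\Gamma$, return it. Otherwise give up.
\end{enumerate}
An attempt takes $O(n^{d-1}\log n\log^3(1/\eps))$ time.

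\begin{lemma}\label{lem:attempt}
Any point returned by an attempt is an exact median. There is a constant $C'=C'(d)$ such that the attempt returns a point whenever $P$ satisfies (a)--(c) of Theorem~\ref{thm:sharp} and $\eps\le R^{-C'}$.
\end{lemma}
\begin{proof}
Put $D_S(q)=\sum_{\sigma\in S}\dist(q,h_\sigma)$ and $g=\sum_{\sigma\notin S}\sgn(\ell_\sigma(q_0))w_\sigma/\|w_\sigma\|$. On $\Gamma$, up to additive constants,
\begin{equation}\label{eq:local}
D_P(q)=D_S(q)+g\cdot q,\qquad\Psi_c(q)=D_S(q)+c\cdot q.
\end{equation}
Since $|\theta_\sigma-1|\le\eps$, we have $\|g-\tilde g\|\le\eps N$. So $g$ lies in the convex hull of the $2d$ vectors $c$. A returned point minimizes $D_S(q)+c\cdot q$ over $\Gamma$ for each of these vectors, and hence for every convex combination of them. It thus minimizes $D_P$ over $\Gamma$. As it is an interior point and $D_P$ is convex, it is a median.

Now assume (a)--(c), and let $z$ be the median in (c). Choose $C'$ so that $\eps\le R^{-C'}$ implies
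\[
\sqrt\eps\,NR<\gamma,\qquad\sqrt{d\eps}\le\gamma,\qquad(d+1)\eps N<\gamma.
\]
By (a), $D_P(z)\le D_P(0)\le NR$. By (c), $\|q_0-z\|\le\eps NR/\gamma<\sqrt\eps$, so $z$ is interior to $\Gamma$. The cube lies in a ball of radius $\gamma$, so Step 2 finishes by (b). Finally, $\|c-g\|\le(d+1)\eps N<\gamma$. By (c) and \eqref{eq:local}, $\Psi_c(q)>\Psi_c(z)$ for all $q\in\Gamma\setminus\{z\}$. By convexity, $z$ is the unique global minimizer of each $\Psi_c$, and it is returned.
\end{proof}

The full algorithm makes attempts with $\eps=2^{-2},2^{-4},2^{-8},\dots$. It alternates their steps with those of the $O(n^d)$-time algorithm from Fact~\ref{fact:zemel}, and stops when either produces an answer. Under (a)--(c), an attempt succeeds with $\log(1/\eps)=O(\log(n\phi))$, and the time bounds of the attempts up to that one form a geometric series. The remaining inputs have probability $O(1/n)$, so they add $O(n^{d-1})$ to the expected time. We have established our main algorithmic result.

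\begin{theorem}\label{thm:exact}
There is a deterministic algorithm that finds an exact HDD median of any $n$ points in $\R^d$ in $O(n^d)$ time, and whose expected running time on every $\phi$-smooth input is
\[
O\big(n^{d-1}\log n\,\log^3(n\phi)\big).
\]
The algorithm does not need to know $\phi$. For $\phi=n^{O(1)}$, the bound is $O(n^{d-1}\log^4n)$.
\end{theorem}

\subsection{A Matching Worst-Case Lower Bound}
An \emph{algebraic computation tree} applies $+,-,\times,\div,\sqrt{\ }$ to the input coordinates, arbitrary real constants and earlier values, and branches on signs. Each leaf outputs $d$ computed values. For fixed $n$, a real-RAM algorithm with running time $T$ unfolds into such a tree of depth $O(T)$.

\begin{theorem}\label{thm:lower}
For every fixed $d\ge2$, an algebraic computation tree that outputs an HDD median of every admissible set of $n$ points in $\R^d$ has depth $\Omega(n^d)$. This remains true if the tree may toss coins and need only be correct with probability greater than $1/2$ on each input.
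\end{theorem}
\begin{proof}
Fixing the coin tosses gives finitely many deterministic trees. By adding tests, we may assume that they never divide by zero or take the root of a negative number. We eliminate division by storing each value as a numerator and a positive denominator, using $\sqrt{a/b}=\sqrt{ab}/b$. The outputs are then quotients with positive denominators. These changes multiply the depth by a constant. Let $T$ be the new depth, and suppose that
\begin{equation}\label{eq:shallow}
4^{T+1}\le2^{N/3}.
\end{equation}
Let $k$ be the field generated by the finitely many constants in the trees, and take $P^*,z,z'$ from Theorem~\ref{thm:jump}.

Consider the path that $P^*$ follows in one tree. We claim that every value on this path, as a function of the input $X\in\R^{nd}$, is analytic near $P^*$, and is either nonzero at $P^*$ or identically zero near $P^*$. We induct along the path. The next value $f$ is analytic, because its operands are, and a radicand is either positive at $P^*$ or identically zero.

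Introduce a symbol $r_j$ for each of the $s\le T$ square roots taken so far. Its radicand is a polynomial $f_j\in k[X,r_1,\dots,r_{j-1}]$. The ring
\[
\mathcal A=k[X,r_1,\dots,r_s]\big/(r_1^2-f_1,\dots,r_s^2-f_s)
\]
is a free $k[X]$-module, whose basis consists of the $2^s$ square-free monomials in the $r_j$. Give the input variables weight $1$, and give a root taken at step $i$ weight $2^i$. The expression computed at step $i$ has weighted degree at most $2^i$, and each basis monomial has weight less than $2^{T+1}$. Replacing $r_j^2$ by $f_j$ never increases the weighted degree. So multiplication by $f$ on $\mathcal A$ has a matrix whose entries have degree at most $3\cdot2^T$. Its characteristic polynomial $\chi(X,Y)$ is monic in $Y$ and has degree less than $4^{T+1}$ in $X$. By Cayley--Hamilton, $\chi(X,f(X))=0$ near $P^*$.

Write $\chi=Y^e\chi_1$, where $\chi_1(X,0)$ is a nonzero polynomial. If $f$ is not identically zero near $P^*$, analyticity gives $\chi_1(X,f(X))=0$ there. If also $f(P^*)=0$, then $\chi_1(P^*,0)=0$. This contradicts \eqref{eq:shallow} and Theorem~\ref{thm:jump}(b), and the claim follows.

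By the claim, all inputs near $P^*$ follow the same path, and the output of each tree is continuous at $P^*$. Choose a neighborhood of $P^*$ on which the outputs of each tree form a set of diameter less than $\|z-z'\|/2$. By Theorem~\ref{thm:jump}(a), this neighborhood contains two admissible inputs whose unique medians are more than $\|z-z'\|/2$ apart. No deterministic tree is correct on both, so on one of them the success probability is at most $1/2$. Hence \eqref{eq:shallow} is false, and $T>N/6-1$.
\end{proof}

\section{Discussion and Possible Directions for Future Research}
Theorem~\ref{thm:lower} and Fact~\ref{fact:zemel} determine the worst-case complexity of an exact HDD median in the real RAM, in every fixed dimension $d\ge2$. The lower bound uses real inputs that are extremely close to a tie, and it does not apply to integer coordinates of bounded length. The bit complexity of that problem, which involves signs of sums of square roots, is not addressed here.

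We do not know whether the exponent $d-1$ in Theorems~\ref{thm:approx} and~\ref{thm:exact} can be lowered for $d\ge3$. It arises from enumerating the groups $\tau$, so an improvement along these lines would have to share work between groups. We have not tried to minimize the logarithmic factors.

Finally, Theorem~\ref{thm:query} obtains a size independent of $n$ by allowing a relative error. The best trade-off between space and time for exact HDD queries remains to be determined.

\end{document}
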